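# Exact Conditions for Hop-Independent Latency in Buffered Multi-Hop Networks with Per-Fraction Fading

Claude

*Autonomous unpublished manuscript*

*Abstract*—In the buffer-aided tandem network of Yang, Haenggi and Xiao, every node splits each fraction of an infinitely divisible file over $m\ge2$ channels. We ask whether the end-to-end latency must grow without bound with the number $n$ of relay nodes. We assume first-in-first-out service, no merging of fractions, and capacity vectors that are i.i.d. over fractions and hops. Let $X$ be the inverse sum capacity of a hop. The latency of one file can be kept bounded in probability by a causal allocation if and only if $\mu=\mathbb E[X]$ is finite. In that case the minimum average latency is of order $\mathbb E[X(1+\min\{n,\log_m^+(X/\mu)\})]$, with constants depending only on $m$ and on the balance of the channels. For a stream of files at any positive load below one, the latency can be kept bounded in probability if and only if $\mathbb E[X\log^+X]<\infty$. A purely local allocation achieves all three results, while the converses cover every causal allocation. We also obtain exact outage asymptotics for Nakagami fading. With two Rayleigh channels per hop, the latency tail of an arbitrarily long network is asymptotically at most three times that of one hop.

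## I. INTRODUCTION

### A. Background and Motivation

Relays extend the range of millimeter-wave links, but a store-and-forward relay must receive a block of data completely before sending it on. Yang, Haenggi and Xiao [1] studied how parallel channels reduce this cost. Their nodes divide each incoming fraction among the outgoing channels, using either local or global channel knowledge.

Both latencies computed in [1] diverge with the number $n$ of relays. With $m$ unit channels per hop, local allocation takes time $(n+1)/m$. Global allocation follows the increasing recursion $u_k=u_{k-1}/(1-(1+u_{k-1})^{-m})$, which has no finite fixed point. The first analysis reassembles the file at every relay. The second treats the downstream network as one channel, which carries one fraction at a time.

The network itself imposes neither restriction. If each fraction is forwarded as soon as the next hop is free, two effects compete:

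(i) The fractions shrink geometrically, and so does the typical delay added by a hop. With constant, equal capacities these delays form a convergent series.

(ii) The number of fractions grows geometrically, and the file must wait for all of them. Under fading, the deepest fade encountered becomes worse with every hop.

We determine which effect prevails, for every fading distribution.

### B. Related Works

Delay bounds for multi-hop fading channels grow linearly with the number of hops [2]. Heavy-tailed packets that keep their size suffer superlinear delays [3]. Fragmenting a message to pipeline it is classical; see, e.g., [4]. In the model of [1], however, the source can create only $m$ fractions, and finer ones arise only along the route.

We use the representation of tandem queues by last-passage percolation, as in Glynn and Whitt [5]. On the square lattice, linear growth of the passage time requires a finite second moment, and even this is not sufficient [6]. The exact condition was recently found by Baslingker, Spivak and Virág [7]. As in [6], [7], we separate the weights by dyadic magnitude. Our graph is a randomly weighted tree with additional edges within each generation, and its thresholds are different.

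The closest probabilistic object is the discounted tree sum of Aldous and Bandyopadhyay [8], which is our latency with all queuing removed. Aïdékon, Hu and Shi [9, Theorem 1.3] decide its finiteness for general branching random walks when the tail exponent of the marks exists and is not critical. In our setting the critical exponent is one. We include queuing, need no tail exponent, and settle the critical case for size-conserving $m$-ary splitting.

Two further precedents deserve credit. The number of fragments above a given size was studied by Janson and Neininger [10]; we prove the simple uniform bound that we need. The conditions $\mathbb E[X]<\infty$ and $\mathbb E[X\log^+X]<\infty$ are familiar from the maximal theory of i.i.d. averages [11].

### C. Objective and Contributions

Our objective is to characterize when latency can be made independent of the length of the network. Under the model of Sec. II, our contributions are as follows.

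- For one file, we determine the minimum average latency over causal allocations, for every $n$, up to a factor depending only on $m$ and the channel balance (Theorem 1). The latency can be kept bounded in probability exactly when one hop has finite mean latency (Theorem 2).
- For a stream of files at positive load below one, the corresponding condition is $\mathbb E[X\log^+X]<\infty$. With renewal arrivals, our local scheme has bounded mean steady-state latency exactly when $\mathbb E[X^2]<\infty$ (Theorem 3).
- For power-law tails of index above one, we find the exact latency tail of the local scheme (Theorem 4) and apply it to Nakagami fading (Corollary 1).

## II. SYSTEM MODEL AND PROBLEM FORMULATION

### A. System Model

An infinitely divisible file of size 1 crosses hops $0,\dots,n$, numbered from the source. Each hop has $m\ge2$ channels. Nodes are full-duplex, have unlimited buffers, and serve completely received fractions one at a time in first-in-first-out (FIFO) order.

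To serve a fraction, a node splits it into $m$ possibly empty pieces and starts them simultaneously, one per channel. Each piece joins the next queue as a new fraction once it has been received. The node becomes free when all $m$ pieces have been received. Fractions are never merged.

We index the fractions served on hop $h$ by words $v\in[m]^h$, where $[m]=\{1,\dots,m\}$, and call $|v|=h$ the *level* of $v$. The children of $v$ are $v1,\dots,vm$. The size of $v$ is $s_v$, and the sizes on each level add up to 1.

We adopt the block-fading assumption stated in [1, Sec. V]. When the service of $v$ starts, it sees a fresh independent copy $\underline C_v$ of a random vector $\underline C\in(0,\infty)^m$, which stays constant during that service. The components of $\underline C$ may have any joint distribution. Define

$$X\triangleq\Big(\sum_{i=1}^mC_i\Big)^{-1},\qquad \mu\triangleq\mathbb E[X],\qquad \alpha_i\triangleq C_iX,\qquad \beta_p\triangleq\mathbb E\sum_{i=1}^m\alpha_i^p .$$

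Then $\beta_p<1$ for $p>1$. The number $\beta\triangleq\beta_2\in[1/m,1)$ measures the channel balance. We write $X_v$ and $\alpha_{v,i}$ for the quantities computed from $\underline C_v$. Whatever split is used, the service of $v$ lasts

$$\max_i\frac{s_{vi}}{C_{v,i}}\ \ge\ s_vX_v\triangleq w_v. \tag{1}$$

### B. Problem Formulation

**Definition 1** (Causal Allocation). *A causal allocation $\mathcal M$ chooses the split of each fraction using its capacity vector, all earlier observations anywhere in the network, the value of $n$, and independent randomness. It may idle for finite periods. It does not know the capacity vectors of services that have not started. Its latency $\tau_n^{\mathcal M}$ is the time until the whole file reaches the destination.*

Advance knowledge of a downstream capacity, as used by the two-hop global allocation in [1, Sec. V], lies outside this class.

Our upper bounds concern the *per-fraction local allocation* $\mathcal M_{\rm frac}$, which never idles and sets $s_{vi}=s_v\alpha_{v,i}$. This is the rule of [1, Lemma 1], applied to each fraction separately. It gives equality in (1). The children of a fraction arrive together and are queued by channel index. We denote its latency by $\tau_n$. For comparison, reassembling the file at every relay gives average latency $(n+1)\mu$.

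Throughout, $K$ denotes a finite constant that depends only on $m$ and on an upper bound for $\beta$ smaller than 1. It may change from line to line. We write $\|\cdot\|_q$ for the $L^q$ norm.

## III. LATENCY OF A SINGLE FILE

### A. Latency for Networks Using $\mathcal M_{\rm frac}$

We construct the networks for all $n$ on one infinite tree. Each level is served in lexicographic order. A *run* is a set of consecutive fractions on one level. A *path* is a finite sequence in which each fraction is followed by the next fraction on its level or by one of its children.

Let $\mathcal F_h$ be generated by the capacity vectors on levels less than $h$. The sizes on level $h$ are $\mathcal F_h$-measurable, and by induction

$$\mathbb E\sum_{|v|=h}s_v^p=\beta_p^h. \tag{2}$$

Put $s_h^*\triangleq\max_{|v|=h}s_v$ and $\Lambda\triangleq1+\sum_{h\ge0}s_h^*$. By (2), $\|s_h^*\|_q\le\beta^{h/q}$ for $q\ge2$. Hence $\Lambda$ has finite moments of all orders.

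**Lemma 1.** *The latency $\tau_n$ is the maximum of $\sum_{v\in\pi}w_v$ over paths $\pi$ in levels $0,\dots,n$. In particular, $\tau_n$ increases to a limit $\tau_\infty\le\infty$. Every path satisfies $\sum_{v\in\pi}s_v\le\Lambda$.*

*Proof.* The completion time of $v$ is $w_v$ plus the larger of the completion times of its parent and of its predecessor on the same level. Unrolling this recursion gives a maximum over paths from the root to the last fraction on level $n$. Every path in levels $0,\dots,n$ extends to one of these.

Next, lay out each level as consecutive subintervals of $[0,1]$. A step from $v$ to its successor advances the left endpoint by $s_v$, and a step to a child does not decrease it. The fractions left by a step of the first kind therefore have total size at most 1. At most one other fraction is visited on each level. □

We will truncate $X$, so we consider a general mark $Y=f(\underline C)\ge0$ with finite mean $\nu$. Set $Y_v=f(\underline C_v)$ and $y_v=s_vY_v$, and define

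$$T[Y]\triangleq\sup_\pi\sum_{v\in\pi}y_v,\qquad \Delta_h[Y]\triangleq\max_{\text{runs }J\text{ on level }h}\Big|\sum_{v\in J}s_v(Y_v-\nu)\Big|.$$

Thus $\tau_\infty=T[X]$. A sum over a run is a difference of two partial sums. For finitely many independent centered variables $U_i$, Doob's inequality therefore gives

$$\mathbb E\max_{\text{runs }J}\Big|\sum_{i\in J}U_i\Big|^2\le16\sum_i\mathbb E[U_i^2]. \tag{3}$$

**Lemma 2.** *We have $T[Y]\le\nu\Lambda+\sum_h\Delta_h[Y]$ and $\mathbb E[\Delta_h[Y]^2]\le16\beta^h\operatorname{Var}Y$. For $p>1$,*

$$\mathbb E[\Delta_h[Y]^p]\le c_p\,\beta_{\min\{p,2\}}^h\,\mathbb E[Y^p],$$

*where $c_p$ depends only on $p$.*

*Proof.* A path meets each level in a run, so the first claim follows from Lemma 1. The second follows from (2) and from (3), applied given $\mathcal F_h$.

By the Doob and Marcinkiewicz–Zygmund inequalities, the $p$th moment is at most a constant times $\mathbb E[(\sum_{|v|=h}s_v^2(Y_v-\nu)^2)^{p/2}]$. The quantity inside this expectation is at most $\sum_{|v|=h} s_v^{\min\{p,2\}}|Y_v-\nu|^p$. This follows from subadditivity if $p\le2$, and from Jensen's inequality with $\sum s_v^2\le1$ if $p>2$. Now use (2). □

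If $X$ has finite standard deviation $\sigma$, Lemma 2 already gives

$$\mathbb E[\tau_n]\le\mu+\frac{\mu+4\sigma}{1-\sqrt\beta}\qquad\text{for all }n. \tag{4}$$

This argument lets a path collect the worst run of every hop. To reach the exact conditions, we use the fact that the runs of a path occur in order along the file. This yields part (c) below, our main estimate. Let $T_x[Y]$ be defined like $T[Y]$, but with weights $y_v\mathbf 1\{y_v\le x\}$.

**Lemma 3.** *Let $\kappa\triangleq4/(1-\beta)$ and $x>0$.*

*(a) The number $Z$ of fractions with $y_v>x$ satisfies $\mathbb E[Z]\le\kappa\nu/x$ and $\mathbb E[Z^2]\le\kappa\nu/x+2(\kappa\nu/x)^2$.*

*(b) For $0\le n\le\infty$,*
$$\mathbb E\sum_{|v|\le n}y_v\mathbf 1\{y_v>x\}\le K\,\mathbb E\big[Y(1+\min\{n,\log_m^+(Y/x)\})\big].$$

*(c) If $x\ge\nu$, then $\|T_x[Y]\|_2\le K\sqrt{\nu x}$.*

*Proof.* See Appendix A. □

### B. Latency for Networks Using Any Causal Allocation

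By (1), $\tau_n^{\mathcal M}\ge W_n\triangleq\max_{|v|\le n}w_v$. An allocation can either expose a few large fractions to fading on many hops or create many small fractions. The next lemma bounds $W_n$ for every such choice. Define

$$G_n(x)\triangleq\mathbb E\Big[\min\Big\{n+1,\frac X{mx}\Big\}\mathbf 1\{X>x\}\Big].$$

**Lemma 4.** *The following hold for every causal allocation.*

*(a) Suppose that $b$ unit files are sent at given times, and let $W_n^{(j)}$ be the largest $w_v$ in file $j$. For $x_1,\dots,x_b>0$,*
$$\mathbb P\big(W_n^{(j)}\le x_j\text{ for all }j\big)\le\exp\Big(-\sum_{j=1}^bG_n(x_j)\Big).$$

*(b) For one file and $x>0$,*
$$\mathbb E[W_n]\ge\mathbb P(W_n\le x)\sum_{h=0}^n\mathbb E[(X-xm^h)^+].$$

*Proof.* See Appendix B. □

### C. Minimum Latency

For $\mu<\infty$, define

$$\Phi_n\triangleq\mathbb E\big[X\big(1+\min\{n,\log_m^+(X/\mu)\}\big)\big].$$

**Theorem 1.** *If $\mu<\infty$, then for every $n$,*

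$$\tfrac17\Phi_n\ \le\ \inf_{\mathcal M\text{ causal}}\mathbb E[\tau_n^{\mathcal M}]\ \le\ \mathbb E[\tau_n]\ \le\ K\Phi_n. \tag{5}$$

*Hence the average latency can be kept bounded in $n$ if and only if $\mathbb E[X\log^+X]<\infty$.*

*Proof.* By Lemma 1, $\tau_n\le T_\mu[X]+\sum_{|v|\le n}w_v\mathbf 1\{w_v>\mu\}$. Lemma 3(b) and (c), with $x=\mu$, give the upper bound.

For the lower bound, fix $\mathcal M$ and let $x=2\mathbb E[W_n]$. Then $2\mu\le x\le2(n+1)\mu$ and $\mathbb P(W_n\le x)\ge1/2$. Lemma 4(b) gives

$$\sum_{h=0}^n\mathbb E[(X-xm^h)^+]\le x.$$

At least $\min\{n,\log_m^+(X/x)\}$ indices $h\in\{0,\dots,n\}$ satisfy $xm^h<X$. The corresponding terms $xm^h$ add up to at most $2X$. Therefore

$$\mathbb E\big[X\min\{n,\log_m^+(X/x)\}\big]\le x+2\mu.$$

Replacing $x$ by $\mu$ inside the logarithm adds at most $\mu\log_m(x/\mu)\le x$. Thus $\Phi_n\le3\mu+2x\le7\,\mathbb E[W_n]$. □

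So causal knowledge of the whole network improves on $\mathcal M_{\rm frac}$ by at most a factor $7K$, however many relays there are. For bounded latency quantiles, a weaker condition suffices.

**Theorem 2.** *If $\mu<\infty$, then*

$$\mathbb P(\tau_\infty>x)\le K\mu/x\qquad\text{for all }x>0. \tag{6}$$

*If $\mu=\infty$, then $\sup_{\mathcal M\text{ causal}}\mathbb P(\tau_n^{\mathcal M}\le x)\to0$ as $n\to\infty$, for every $x>0$.*

*Proof.* Let $x\ge\mu$. If $\tau_\infty>x$, then either some $w_v$ exceeds $x$ or $T_x[X]>x$. Lemma 3(a) and (c), with Markov's inequality, bound each probability by $K\mu/x$. For $x<\mu$, (6) is trivial.

If $\mu=\infty$, then $G_n(x)\to\infty$ by monotone convergence, and Lemma 4(a) applies with $b=1$. □

The two thresholds differ. Suppose that $\mathbb P(X>x)\sim1/(x\ln^\gamma x)$ with $\gamma>1$. Since

$$\Phi_n=\mu+\int_0^n\mathbb E[X\mathbf 1\{X>\mu m^t\}]\,dt,$$

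the minimum average latency is of order $n^{2-\gamma}$ for $\gamma<2$, of order $\log n$ for $\gamma=2$, and bounded for $\gamma>2$. In all three cases, every quantile of $\tau_n$ is bounded.

The discounted tree sum of [8], [9] is the supremum over paths that only step to children. It lies between $\sup_vw_v$ and $\tau_\infty$, and our lower bounds use only $W_n$. For the present trees, it is therefore almost surely finite if and only if $\mu<\infty$, and integrable if and only if $\mathbb E[X\log^+X]<\infty$.

## IV. LATENCY OF A STREAM OF FILES

We now let unit files queue at the source, and number them backwards in time. File $j$ arrives at time $-A_j$, where $0=A_1\le A_2\le\cdots$. The arrivals are independent of the channels, and $A_j/j\to a\in(0,\infty)$ almost surely. The load is $\mu/a$.

Let $D_{n,b}^{\mathcal M}$ be the latency of file 1 when the network is empty before file $b$ arrives. For $\mathcal M_{\rm frac}$, place the trees of files $b,\dots,1$ side by side, so that paths can pass from one file to the next on any level. Let $T^{(b)}[Y]$ be the supremum of path weights in this infinitely deep forest.

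The recursion of Lemma 1 shows that the latency under $\mathcal M_{\rm frac}$ increases with both $b$ and $n$. Its limit as $b\to\infty$ is denoted by $D_n$. For stationary arrivals, this is Loynes' steady-state latency [12]. The same recursion gives

$$D_\infty\triangleq\sup_nD_n=\sup_{b\ge1}\big(T^{(b)}[X]-A_b\big). \tag{7}$$

**Lemma 5.** *If $\mathbb E[Y^2]<\infty$ and $\varepsilon>0$, then*

$$\mathbb E\sup_{b\ge1}\big(T^{(b)}[Y]-(\nu+\varepsilon)b\big)^+\le\frac{108\,\mathbb E[Y^2]}{(1-\sqrt\beta)^2\,\varepsilon}.$$

*Proof.* See Appendix C. □

**Theorem 3.** *Assume $\mu<a$. Then $D_n<\infty$ almost surely for every finite $n$, and the following hold.*

*(a) If $\mathbb E[X\log^+X]<\infty$, then $D_\infty<\infty$ almost surely.*

*(b) If $\mathbb E[X\log^+X]=\infty$, then $\sup_{\mathcal M\text{ causal}}\mathbb P(D_{n,b}^{\mathcal M}\le x)\to0$ as $\min\{n,b\}\to\infty$, for every $x>0$.*

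*(c) For i.i.d. interarrival times, $\mathbb E[D_\infty]<\infty$ if and only if $\mathbb E[X^2]<\infty$.*

*Proof.* (a) Choose $\varepsilon>0$ with $\mu+2\varepsilon<a$. Write $X=Y+Y'$, where $Y'=X\mathbf 1\{X>R\}$. For large $R$, Lemma 3(b) and (c) with $x=1$ give

$$\mathbb E\,T[Y']\le K\sqrt{\mathbb E[Y']}+K\,\mathbb E[Y'(1+\log_m^+Y')]<\varepsilon .$$

A path meets each file in a path. Hence $T^{(b)}[Y']$ is at most the $b$th partial sum of a sequence of i.i.d. copies of $T[Y']$. By the strong law, it is at most $\varepsilon b$ for all large $b$.

Since $Y$ is bounded, Lemma 5 shows that $T^{(b)}[Y]-(\mu+\varepsilon)b$ is almost surely bounded above. As $T^{(b)}[X]\le T^{(b)}[Y]+T^{(b)}[Y']$, the supremum in (7) is finite.

For finite $n$, the contribution of $Y'$ to one file has mean at most $(n+1)\mathbb E[Y']$. The same argument then gives $D_n<\infty$ without the logarithmic moment.

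(b) Condition on the arrivals. FIFO service preserves the order of the files on every hop. A fraction of file $j$ with $w_v>x+A_j$ occupies its hop until after time $x$, so file 1 cannot be delivered by time $x$. By Lemma 4(a), the conditional probability of $D_{n,b}^{\mathcal M}\le x$ is at most $\exp(-\sum_{j\le b}G_n(x+A_j))$.

There is a finite $c$, depending on the arrivals, with $x+A_j\le cj$ for all $j$. Since $G_n$ is nonincreasing in its argument, the sum in the exponent increases to at least

$$\sum_{j\ge1}G_\infty(cj)=\frac1{mc}\,\mathbb E\Big[X\sum_{1\le j<X/c}\frac1j\Big]\ge\frac{\mathbb E[X\ln^+(X/c)]}{mc}=\infty .$$

The conditional bound does not depend on $\mathcal M$, so dominated convergence finishes the proof.

(c) We use the Kiefer–Wolfowitz theorem [13, Theorem X.2.1]. For a random walk with integrable increments of negative mean, the maximum has finite mean if and only if the positive part of an increment has finite second moment. Applied to the queue at the source, it shows that $\mathbb E[X^2]<\infty$ is necessary.

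Conversely, take $c\in(\mu,a)$. By (7),

$$D_\infty\le\sup_b(T^{(b)}[X]-cb)^++\sup_b(cb-A_b).$$

The first term has finite mean by Lemma 5, and the second by the Kiefer–Wolfowitz theorem. □

In the example of Sec. III-C with $1<\gamma\le2$, an isolated file crosses infinitely many hops in finite time. Yet the steady-state latency of a stream diverges with $n$ at every positive load, however small.

## V. LATENCY OUTAGE AND NAKAGAMI FADING

### A. Exact Tail Asymptotics

Deep fades typically give $X$ a power-law tail. In that case the contribution of each hop to the outage probability can be found exactly.

**Theorem 4.** *Suppose that $\mathbb P(X>x)\sim cx^{-d}$ with $c>0$ and $d>1$. For each $0\le n\le\infty$,*

$$\lim_{x\to\infty}\frac{\mathbb P(\tau_n>x)}{\mathbb P(X>x)}=\sum_{h=0}^n\beta_d^h\le\frac1{1-\beta_d}. \tag{8}$$

*Proof.* See Appendix D. □

With reassembly at every relay, the corresponding limit is $n+1$.

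### B. Nakagami Channels

As in [1], let $C_i=\log_2(1+\xi g_i)$. Here $\xi$ is the signal-to-noise ratio (SNR), and the $g_i$ are i.i.d. gamma variables with shape $M$ and mean 1.

**Corollary 1.** *Let $d=mM$. If $d\le1$, the latency of one file diverges in probability under every causal allocation. If $d>1$, then $\mathbb E[\tau_\infty]<\infty$ and*

$$\mathbb P(\tau_\infty>x)\sim\frac{1}{(1-\beta_d)\,\Gamma(d+1)}\Big(\frac{M\ln2}{\xi x}\Big)^d. \tag{9}$$

*In this case $D_\infty$ is almost surely finite at every load below one, and with renewal arrivals it has finite mean exactly when $d>2$. Moreover, $\beta\le(M+1)/(mM+1)$, so $K$ can be chosen independently of the SNR.*

*Proof.* We have $\sum_iC_i\le(\xi/\ln2)\sum_ig_i$, and the ratio of the two sides tends to 1 as $\sum_iC_i\to0$. The sum $\sum_ig_i$ is gamma distributed with shape $d$ and scale $1/M$. Hence

$$\mathbb P(X>x)\sim\frac{1}{\Gamma(d+1)}\Big(\frac{M\ln2}{\xi x}\Big)^d,$$

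and Theorems 1–4 give all claims but the last.

Let $r_i=g_i/\sum_jg_j$. Across the indices $i$, both $\alpha_i$ and $r_i$ increase with $g_i$, while $\alpha_i/r_i$ decreases. With the indices ordered by gain, the probability vector $(r_i)$ thus stochastically dominates $(\alpha_i)$. It follows that $\sum\alpha_i^2\le\sum r_i\alpha_i\le\sum r_i^2$. Finally, $(r_i)$ is Dirichlet distributed with all parameters $M$, so $\mathbb E\sum r_i^2=(M+1)/(mM+1)$. □

Rayleigh fading is excluded from the bounds in [1], because a single Rayleigh channel has infinite mean inverse capacity. With two Rayleigh channels per hop, $d=2$ and $\beta_2\le2/3$. The average latency of a file is then bounded in $n$, and the limit in (8) is at most 3 at every SNR.

## VI. CONCLUSIONS

For buffered tandem networks with i.i.d. per-fraction fading, we have identified when a causal allocation can keep the latency bounded as relays are added. A finite mean of the inverse sum capacity is necessary and sufficient for bounded quantiles of one file. The condition $\mathbb E[X\log^+X]<\infty$ is necessary and sufficient for its bounded mean, and for bounded quantiles of a stream at positive load below one. Local allocation attains these limits when it is applied to each fraction separately.

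These are limits of an idealized model. The scheme creates $m^h$ fractions on level $h$, and their fading is assumed independent however short they are. Per-fraction overhead, a minimum packet size and temporal correlation are not covered. We have not optimized the constants in (5).

## APPENDIX A
## PROOF OF LEMMA 3

*Part (a).* Fix $t>0$ and let $\varphi(s)=s^2/(s+t)$. For any probability vector $(\alpha_i)$,

$$\varphi(s)-\sum_i\varphi(s\alpha_i)=\sum_i\frac{s^2t\,\alpha_i(1-\alpha_i)}{(s+t)(s\alpha_i+t)}\ge\frac t4\Big(1-\sum_i\alpha_i^2\Big)\mathbf 1\{s>t\}.$$

Summed over all fractions, the left side telescopes to at most $\varphi(1)\le1$. Since $\underline C_v$ is independent of $s_v$, taking expectations gives

$$\mathbb E\,\#\{v:s_v>t\}\le\kappa/t.$$

Each $Y_v$ is also independent of $s_v$. Setting $t=x/y$ and integrating over the law of $Y$ gives $\mathbb E[Z]\le\kappa\nu/x$.

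Now order the fractions by level, and lexicographically within each level. Condition on the capacity vectors up to and including that of $v$. The later fractions form finitely many subtrees with fresh capacity vectors, whose root sizes are known and add up to 1. By scaling, the expected number of later weights above $x$ is at most $\kappa\nu/x$. Counting pairs gives $\mathbb E[Z^2]\le\mathbb E[Z]+2\,\mathbb E[Z]\,\kappa\nu/x$.

*Part (b).* By (2), $\mathbb E\sum_{|v|=h}s_v\mathbf 1\{s_v>t\}\le\min\{1,\beta^h/t\}$. The expectation in question is therefore at most

$$\mathbb E\Big[Y\sum_{h=0}^n\min\{1,\beta^hY/x\}\Big].$$

The inner sum is at most $n+1$. It is also at most $1+\log_{1/\beta}^+(Y/x)+1/(1-\beta)$.

*Part (c).* By scaling, assume $x=1$ and $0<\nu\le1$. For $k\ge1$, define the class-$k$ weights

$$y_v^{(k)}=y_v\mathbf 1\{2^{-k}<y_v\le2^{1-k}\}.$$

For each class, we first isolate a few levels that may be rich in such weights. We then show that a path collects little from all other levels together.

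*1) Heavy and light levels.* Fix $k$. Let $H_k=\lfloor k/\log_2m\rfloor$, so that $H_k\le k$ and $m^{H_k}\le2^k$. Let $z_i(j)$ be the expected number of weights above $2^{-i}$ on level $j$. For $h\ge H_k$, put

$$a_k(h)=\sum_{i=0}^k2^{-i}z_i(h-H_k),\qquad \theta_k=\kappa\nu k^{-2}.$$

By part (a),

$$\sum_{h\ge H_k}a_k(h)\le(k+1)\kappa\nu\le2k^3\theta_k. \tag{10}$$

Call level $h$ *heavy* for $k$ if $h<H_k$ or $a_k(h)>\theta_k$, and *light* otherwise. By (10), at most $3k^3$ levels are heavy.

Go through the light levels in increasing order, and close a group whenever its $a_k$-sum reaches $\theta_k$. By (10), this produces at most $3k^3$ groups, the last of which may be infinite. Each group has $a_k$-sum at most $2\theta_k$.

*2) Contribution of heavy levels.* Let $\bar y_v^{(k)}=\mathbb E[y_v^{(k)}\mid\mathcal F_{|v|}]$. Since $\sum_k\bar y_v^{(k)}\le\nu s_v$, these conditional means contribute at most $\nu\Lambda$ to any path, over all classes together.

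Let $\Delta_{h,k}$ be the largest absolute sum of $y_v^{(k)}-\bar y_v^{(k)}$ over a run on level $h$. By (3) and part (a),

$$\sum_h\mathbb E[\Delta_{h,k}^2]\le16\cdot4^{1-k}\cdot\kappa\nu2^k=64\kappa\nu2^{-k}.$$

The Minkowski and Cauchy–Schwarz inequalities give

$$\Big\|\sum_{h\text{ heavy for }k}\Delta_{h,k}\Big\|_2\le8\big(3k^3\kappa\nu2^{-k}\big)^{1/2}. \tag{11}$$

*3) Contribution of light levels.* Fix $k$ and write $H=H_k$. Call the subtree rooted at a level-$H$ fraction $u$ a *column*. For a group $B$, let $Z_{u,B}$ count the weights above $2^{-k}$ in column $u$ on levels in $B$. Given $\mathcal F_H$, different columns are independent.

Let $i(u)$ be the least integer $i\ge0$ with $2^i\ge2^ks_u$. Then $i(u)\le k$ and $2^{i(u)}\le2^{k+1}s_u+1$, so

$$\sum_u2^{i(u)}\le2^{k+1}+m^H\le3\cdot2^k. \tag{12}$$

After division by $s_u$, a column is a copy of the whole tree, and a weight above $2^{-k}$ becomes a weight above $2^{-i(u)}$. Hence

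$$\mathbb E[Z_{u,B}\mid\mathcal F_H]\le\sum_{h\in B}z_{i(u)}(h-H)\le2^{i(u)}\sum_{h\in B}a_k(h)\le2\theta_k\,2^{i(u)}. \tag{13}$$

Let $\Gamma_B$ be the largest absolute sum of $Z_{u,B}-\mathbb E[Z_{u,B}\mid\mathcal F_H]$ over a run of columns.

Consider any path. For each group $B$ that it visits, let $J_B$ be the run of columns from the first one it visits on levels in $B$ up to, but excluding, the last one. Levels and column indices never decrease along a path, so the sets $J_B$ are pairwise disjoint. By (12) and (13), the conditional means of the $Z_{u,B}$ with $u\in J_B$, summed over all $B$, total at most $6\theta_k2^k$. The number of class-$k$ weights that the path collects on light levels is therefore at most

$$6\theta_k2^k+R_k,\qquad R_k\triangleq\sum_B\big(\Gamma_B+\max_uZ_{u,B}\big). \tag{14}$$

Here the maximum accounts for the excluded last column. The bound (14) does not depend on the path.

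By (3), $\|\Gamma_B+\max_uZ_{u,B}\|_2\le5(\sum_u\mathbb E[Z_{u,B}^2])^{1/2}$. Applying part (a) in each column and then (2), we get

$$\sum_B\sum_u\mathbb E[Z_{u,B}^2]\le\sum_u\mathbb E\Big[\Big(\sum_BZ_{u,B}\Big)^2\Big]\le\kappa\nu2^k+2\kappa^2\nu^24^k\beta^{H}.$$

There are at most $3k^3$ groups, and each class-$k$ weight is at most $2^{1-k}$. By Cauchy–Schwarz, the largest class-$k$ contribution of the light levels to a path has $L^2$ norm at most

$$12\kappa\nu k^{-2}+10\Big(3k^3\big(\kappa\nu2^{-k}+2\kappa^2\nu^2\beta^{H_k}\big)\Big)^{1/2}. \tag{15}$$

*4) Summation.* The norm $\|T_1[Y]\|_2$ is at most $\nu\|\Lambda\|_2$ plus the sum of (11) and (15) over $k$. The series converges because $\beta^{H_k}$ decays geometrically. Since $\nu\le\sqrt\nu$, the total is at most $K\sqrt\nu$. □

## APPENDIX B
## PROOF OF LEMMA 4

List all fractions, including empty ones, in the order in which their services start. Their number $N$ is deterministic. Let $s_{(i)}$ be the $i$th size and $w_{(i)}=s_{(i)}X_{(i)}$. By causality, $X_{(i)}$ is a copy of $X$ independent of the preceding history. That history includes the identity and size of the $i$th fraction.

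*Part (a).* Let $I_i$ indicate that none of the first $i$ weights exceeds the threshold of its file, with $I_0=1$. Let $p_i$ be the conditional probability, given the history, that the $i$th weight exceeds its threshold. Since $(1-p)e^p\le1$, the sequence $I_i\exp(p_1+\dots+p_i)$ is a supermartingale starting from 1. It therefore suffices to show that, on every outcome, the $p_i$ belonging to file $j$ add up to at least $G_n(x_j)$.

Fix the realized sizes of that file. For $0<t<1$, let $L(t)$ count those above $t$. If a level-$n$ fraction has size above $t$, then so do its ancestors, and $L(t)\ge n+1$.

Otherwise, the fractions of size at most $t$ whose parent has size above $t$ partition the file. There are at least $1/t$ of them and at most $mL(t)$. In both cases,

$$L(t)\ge\min\{n+1,1/(mt)\}.$$

The sum of the $p_i$ for file $j$ is at least $\int_{y>x_j}L(x_j/y)\,\mathbb P(X\in dy)\ge G_n(x_j)$.

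*Part (b).* Use the threshold $x$, and let $\psi(s)=\mathbb E[(sX-x)^+]$. Considering the first weight above $x$ gives

$$\mathbb E[W_n]\ge\mathbb E\sum_iI_{i-1}(w_{(i)}-x)^+=\mathbb E\sum_iI_{i-1}\psi(s_{(i)})\ge\mathbb E\Big[I_N\sum_{|v|\le n}\psi(s_v)\Big].$$

The function $\psi$ is convex, and the $m^h$ sizes on level $h$ add up to 1. On every outcome, Jensen's inequality thus gives

$$\sum_{|v|=h}\psi(s_v)\ge m^h\psi(m^{-h})=\mathbb E[(X-xm^h)^+].$$

Since $\mathbb E[I_N]=\mathbb P(W_n\le x)$, the claim follows. □

## APPENDIX C
## PROOF OF LEMMA 5

Let $V_{h,j}$ be the value of $\nu s_h^*+\Delta_h[Y]$ for file $j$. By Lemma 2, $\mathbb E[V_{h,j}^2]\le25\beta^h\mathbb E[Y^2]$. Let $S_{h,j}$ be the sum of $s_v(Y_v-\nu)$ over level $h$ of files $1,\dots,j$. As a function of $j$, this is a centered random walk with increment variance $\beta^h\operatorname{Var}Y$.

As in Lemma 1, the sizes along a path through $b$ files add up to at most $b$, plus the size of one fraction per level. A run consists of a block of whole files and at most two runs inside single files. Therefore

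$$T^{(b)}[Y]\le\nu b+2\sum_h\Big(\max_{j\le b}V_{h,j}+\max_{j\le b}|S_{h,j}|\Big).$$

Put $\varepsilon_h=\varepsilon(1-\sqrt\beta)\beta^{h/2}/4$, so that $4\sum_h\varepsilon_h=\varepsilon$. The supremum in the lemma is then at most

$$2\sum_h\Big(\sup_{j\ge1}(V_{h,j}-\varepsilon_hj)^++\sup_{j\ge1}(|S_{h,j}|-\varepsilon_hj)^+\Big).$$

The first supremum has mean at most $\sum_{j\ge1}\mathbb E[(V_{h,1}-\varepsilon_hj)^+]\le\mathbb E[V_{h,1}^2]/(2\varepsilon_h)$.

For the second we use Kingman's bound [14]. A random walk with increment mean $-\delta<0$ and variance $\sigma^2$ has expected maximum at most $\sigma^2/(2\delta)$. Applied to both signs of $S_{h,j}$, it bounds the mean by $\beta^h\mathbb E[Y^2]/\varepsilon_h$.

The total is at most $27\,\mathbb E[Y^2]\sum_h\beta^h/\varepsilon_h$, which is the stated bound. □

## APPENDIX D
## PROOF OF THEOREM 4

In this proof, $c'$ denotes constants that may depend on the law of $\underline C$. We have $\mathbb P(X>y)\le c'y^{-d}$ for all $y>0$.

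*1) Finite $n$.* By dominated convergence, $x^d\,\mathbb P(w_v>x)\to c\,\mathbb E[s_v^d]$. Since $w_v\le X_v$, for $u\ne v$ and $\delta>0$,

$$\mathbb P(w_u>\delta x,\ w_v>\delta x)\le\mathbb P(X>\delta x)^2=o(x^{-d}).$$

By inclusion–exclusion and (2), $\mathbb P(W_n>x)\sim cx^{-d}\sum_{h\le n}\beta_d^h$.

The sum $\Sigma_n=\sum_{|v|\le n}w_v$ has the same tail. Indeed, if its $N$ terms add up to more than $x$, then one exceeds $(1-\delta)x$ or two exceed $\delta x/N$, and $\delta$ is arbitrary. Since $W_n\le\tau_n\le\Sigma_n$, (8) holds for finite $n$. By monotonicity, this also gives the lower bound for $n=\infty$.

*2) Tail of one level.* Fix $1<p<\min\{d,2\}$ and $q>\max\{d,2\}$. For $y>0$, split $X$ into $X\mathbf 1\{X>y\}$ and $X\mathbf 1\{X\le y\}$. The first part has $p$th moment at most $c'y^{p-d}$, and the second has $q$th moment at most $c'y^{q-d}$. The functional $\Delta_h$ is subadditive, and $\beta\le\beta_p$. Lemma 2 and Markov's inequality therefore give

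$$\mathbb P(\Delta_h[X]>y)\le c'\beta_p^hy^{-d}. \tag{16}$$

*3) Infinite $n$.* As in Lemma 2, for every finite $n$,

$$\tau_\infty\le\Sigma_n+\mu\Lambda+\sum_{h>n}\Delta_h[X].$$

Fix $\delta\in(0,1/2)$. Since $\Lambda$ has all moments, $\mathbb P(\mu\Lambda>\delta x)=o(x^{-d})$. Apply (16) with $y=\delta x/(2h^2)$, and note that $\sum_{h\ge1}1/(2h^2)<1$. We obtain

$$\limsup_{x\to\infty}x^d\,\mathbb P(\tau_\infty>x)\le\frac{c}{(1-2\delta)^d(1-\beta_d)}+c'\delta^{-d}\sum_{h>n}h^{2d}\beta_p^h.$$

Letting $n\to\infty$ and then $\delta\to0$ completes the proof. □
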